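# Limits of the φ-Lipschitz-type condition for equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper establishes limits of the Halpern extragradient method of Hieu and Strodiot in uniformly convex and uniformly smooth Banach spaces. Suppose that the method, with stepsizes bounded away from zero, solves the variational inequalities of a continuous monotone operator for all right-hand sides and all compact convex feasible sets of dimension at most two. We prove that the operator then satisfies a symmetrized φ-Lipschitz-type condition, which in $L^p$ is equivalent to the original one. Next, we characterize the spaces in which every pseudomonotone bifunction admitted by the convergence theorem describes the minimization of one function, the same for all feasible sets. They are exactly the spaces whose norm has zero second derivative almost everywhere on each line. We construct such norms on $\ell^2$ with moduli of convexity and smoothness arbitrarily close to quadratic order. Finally, on convex sets with interior in $L^p[0,1]$, $p>2$, the only variational inequalities admitted by the theorem have constant operators.

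**Mathematics Subject Classification.** 90C33, 47J20, 47H05, 46B20.

**Keywords.** Equilibrium problem, extragradient method, pseudomonotone bifunction, φ-Lipschitz-type condition, relative Lipschitzness, Orlicz space.

## 1. Introduction

Let $D$ be a nonempty convex subset of a uniformly convex and uniformly smooth real Banach space $E$, and let $f:D\times D\to\mathbb R$ vanish on the diagonal. For a convex set $C\subset D$, we consider the equilibrium problem
$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C, \tag{EP}$$
and write $\mathrm{EP}(f,C)$ for its set of solutions. The choice $f(x,y)=g(y)-g(x)$ gives the minimization of $g$. The choice $f_A(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality of an operator $A:D\to E^*$, and includes saddle point problems and games.

Korpelevich's extragradient method [9] was extended to (EP) in [12] under Mastroeni's Lipschitz-type condition [10]. For Banach spaces, Jouymandi and Moradlou [8] introduced the *φ-Lipschitz-type condition*
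$$f(x,z)\le f(x,y)+f(y,z)+c_1\phi(y,x)+c_2\phi(z,y),\qquad x,y,z\in D, \tag{1}$$
where $\phi$ is the Lyapunov functional. Hieu and Strodiot [6] combined the method with Halpern's iteration and proved strong convergence under (1) in every space $E$ as above. Their second algorithm replaces (1) by a linesearch, but needs $E$ to be 2-uniformly convex.

For operators, (1) is the relative Lipschitzness under which Cohen, Sidford and Tian [4] analyse the mirror-prox method [11]. Related conditions for variants of that method appear in [7, 15]. All of these serve as sufficient conditions. In a 2-uniformly convex space every Lipschitz operator satisfies (1), but in other spaces the content of (1) is less clear.

**Question:** *How much of condition (1) is needed for convergence, and which problems does it admit when $E$ is not 2-uniformly convex?*

We call $g:D\to\mathbb R$ an *objective* for $f$ if
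$$\mathrm{EP}(f,C)=\operatorname{argmin}_C g\quad\text{for every nonempty convex } C\subset D.$$
Since $g$ may not depend on $C$, an objective excludes cyclic behaviour such as that of the game rock–paper–scissors. We call the norm *singular* if, for all $x,y\in E$, the function $t\mapsto\|x+ty\|$ has zero second derivative almost everywhere. Our answer has four parts.

- **Necessity (Theorem 3.1).** Let $A$ be continuous and monotone. Suppose that the method, with stepsizes at least $\lambda$, converges for all operators $A-b$, $b\in E^*$, on all compact convex sets of dimension at most two. Then a symmetrized form of (1) holds with constant $90/\lambda$. In subspaces of $L^p$, condition (1) is therefore necessary and sufficient for such convergence with some stepsize.
- **Characterization (Theorems 4.1 and 4.2).** Every bifunction satisfying the hypotheses of [6, Theorem 3.1] has an objective if and only if the norm is singular. The bifunctions may be nonsmooth and merely pseudomonotone.
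- **An almost Hilbertian example (Theorem 5.1).** Singular norms exist on $\ell^2$ with both moduli arbitrarily close to quadratic order. Neither modulus can be exactly of quadratic order.
- **The spaces $L^p[0,1]$, $p>2$ (Theorem 5.2).** If $D$ has interior points and $f_A$ satisfies the hypotheses of [6, Theorem 3.1], then $A$ is constant.

Thus an arbitrarily small loss of 2-uniform convexity can reduce the equilibrium problems covered by that theorem to minimization problems. For monotone variational inequalities, weakening (1) cannot repair this (Corollary 4.1).

The closest earlier results known to us are the following. Vyas and Bullins [16] give particular nonconservative operators that fail relative Lipschitzness. The comparison of a skew form with the Hessian of a regularizer comes from Sherman's area convexity [15]. The existence of an objective is an integrability problem, studied for differentiable pseudomonotone maps in [5]. Zamfirescu [18] proved that most convex surfaces in finite dimension have zero curvature almost everywhere. Our example uses a variant of the classical construction of singular functions [14].

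Section 2 collects the tools. Section 3 proves necessity, Section 4 proves the characterization, and Section 5 treats the two examples.

## 2. Preliminaries

Put $h=\frac12\|\cdot\|^2$. Its derivative is the normalized duality mapping $J$, which is continuous and strictly monotone. We write
$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2,\qquad \Pi_C(x)=\operatorname{argmin}_{y\in C}\phi(y,x),$$
$$\Delta(x,y)=\langle Jx-Jy,x-y\rangle=\tfrac12\big(\phi(x,y)+\phi(y,x)\big).$$
Then $\Delta(x,x+tv)=o(t)$ as $t\to0$, and
$$2\langle Jx-Jy,z-y\rangle=\phi(y,x)+\phi(z,y)-\phi(z,x). \tag{2}$$

The bifunctions in [6, Theorem 3.1] satisfy the following assumptions.

**Condition A:**

- **A1.** $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le 0$.
- **A2.** Inequality (1) holds for some $c_1,c_2>0$.
- **A3.** Each $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $D$.
- **A4.** Each $f(x,\cdot)$ is convex and subdifferentiable on $D$, hence lower semicontinuous.

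We also use two weaker assumptions.

- **A2w.** For some $c>0$ and all $x,y,z\in D$,
$$f(x,z)\le f(x,y)+f(y,z)+c\,\Delta(x,y)+c\,\Delta(y,z).$$
- **A3w.** Each $f(\cdot,y)$ is upper semicontinuous on every segment and triangle in $D$.

In [6], A2 is printed with the arguments of $\phi$ reversed, while the proof uses (1). Both versions imply A2w. For an operator,
$$f_A(x,z)-f_A(x,y)-f_A(y,z)=\langle Ax-Ay,z-y\rangle.$$

We often work in an affine plane of $E$, identified with $\mathbb R^2$ by affine coordinates. Restricting functionals to the directions of the plane turns operators into vector fields, and $J$ into $\nabla h$. We use $v\cdot w$ and $|v|$ for the Euclidean product and norm, and $R$ for the rotation by $\pi/2$. We put $H[v]=Hv\cdot v$ and $\operatorname{curl}B=\partial_1B_2-\partial_2B_1$.

**Lemma 2.1.** *Let $U\subset\mathbb R^2$ be open and convex. A monotone field on a dense subset of $U$ extends to a monotone field on $U$. Every monotone $B:U\to\mathbb R^2$ has the following properties.*

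(i) *It is locally bounded, locally of bounded variation, and differentiable a.e. Its distributional derivative has positive semidefinite symmetric part, and the absolutely continuous part of this derivative is given by the pointwise derivative.*

(ii) *Its distributional curl is the function $\operatorname{curl}B$.*

(iii) *If $\operatorname{curl}B=0$ a.e., then $B=\nabla G$ a.e. for a convex function $G$ on $U$.*

*Proof.* The extension property and (i) are classical; see [2] and [3, Theorem 3.83]. By Alberti's theorem [1], the singular part of the derivative of a BV map has a density of the form $a\otimes b$. Here $(a\cdot v)(b\cdot v)\ge0$ for all $v$, so $a$ and $b$ are parallel. The singular part is thus symmetric, which proves (ii). In (iii), $B$ is therefore the gradient of a locally Lipschitz function, and the mollifications of this function are convex. □

**Lemma 2.2.** *If the norm is singular, then $\det\nabla^2h=0$ a.e. in every affine plane.*

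*Proof.* Let $N$ be the restriction of the norm to the plane. By Fubini's theorem, the diagonal entries of $\nabla^2N$ vanish a.e. This matrix is positive semidefinite, so it vanishes a.e. Hence $\nabla^2h=\nabla N\otimes\nabla N$ a.e. □

**Lemma 2.3.** *For $1<p<\infty$ there is $K_p\ge 1$ such that $\phi(x,y)\le K_p\phi(y,x)$ in every subspace of an $L^p$ space.*

*Proof.* For nonzero $x,y$ we have
$$\phi(x,y)=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\phi(x/\|x\|,y/\|y\|),$$
so it suffices to consider unit vectors. For these, $\frac p2\phi(x,y)=\int d(x,y)$, where
$$d(s,t)=|s|^p-|t|^p-p|t|^{p-1}\operatorname{sgn}(t)(s-t).$$
The ratio $d(s,t)/d(t,s)$ is homogeneous of degree zero and continuous off the diagonal. It tends to $1$ at the diagonal points of the unit circle, so it is bounded. □

## 3. Halpern extragradient method

We consider Algorithm 3.1 of [6] with the identity as its fixed point mapping.

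**Algorithm 3.1.** Choose $x_0,u\in C$ and compute
$$y_n=\operatorname{argmin}_{y\in C}\{\lambda_nf(x_n,y)+\tfrac12\phi(y,x_n)\},$$
$$z_n=\operatorname{argmin}_{y\in C}\{\lambda_nf(y_n,y)+\tfrac12\phi(y,x_n)\},$$
$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+(1-\alpha_n)Jz_n\big).$$

**Condition B:** $\lambda_n\ge\lambda>0$, $\alpha_n\in[0,1)$ and $\alpha_n\to0$.

This covers all parameters allowed in [6, Theorem 3.1]. It also covers mirror-prox, where $\alpha_n=0$.

**Definition 3.1.** Fix sequences satisfying Condition B, and let $A:D\to E^*$ be continuous and monotone. The algorithm is *reliable for $A$* if, when applied to $f=f_{A-b}$, it satisfies
$$\liminf_{n\to\infty}\operatorname{dist}\big(x_n,\mathrm{EP}(f,C)\big)=0$$
for every $b\in E^*$, every compact convex $C\subset D$ of dimension at most two, and all $x_0,u\in C$.

These problems have solutions and satisfy A1, A3 and A4. Hence [6, Theorem 3.1] gives the following statement: if $f_A$ satisfies (1), $\lambda_n=\lambda<\min\{1/(2c_1),1/(2c_2)\}$ and $\alpha_n=1/(n+2)$, then $x_n$ converges to a solution in each of them. In particular, the algorithm is reliable for $A$.

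We prove a converse. In the next two lemmas the algorithm is assumed to be reliable for $A$.

**Lemma 3.1.** *For all $x,y\in D$, $\ \lambda\langle Ax-Ay,x-y\rangle\le\Delta(x,y)$.*

*Proof.* Suppose not, and take $C=[x,y]$, $b=Ay$ and $x_0=u=x$. If $x_n=x$, the function minimized by $y_n$ has derivative
$$\lambda_n\langle Ax-Ay,x-y\rangle-\Delta(x,y)>0$$
at $y$ in the direction $x-y$. Thus $y_n=y$. Since $f(y,\cdot)=0$, we get $z_n=x$ and $x_{n+1}=x$. But $f(x,y)<0$, so $x$ lies outside the closed set $\mathrm{EP}(f,C)$. This contradicts reliability. □

**Lemma 3.2.** *Let $T\subset D$ be a nondegenerate triangle. At every interior point of $T$ where the planar fields $A$ and $\nabla h$ are differentiable,*
$$\lambda|\operatorname{curl}A|\le5\sqrt{\det\nabla^2h}. \tag{3}$$

*Proof.* Suppose (3) fails at $w_0$, which we take as the origin of the plane. Let $M$ be the derivative of $\lambda A$ and $H$ the Hessian of $h$ at that point. Then (3) still fails with $H+\eta I$ in place of $H$, for small $\eta>0$. Both sides scale by the same factor under linear changes of coordinates, so we choose coordinates in which this positive definite form is the identity.

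By monotonicity and Lemma 3.1, we then have $M=\Sigma+\theta R$ with $\Sigma$ symmetric, $0\le\Sigma\le H<I$ and $|\theta|>5/2$. Since $\|\Sigma-I/2\|\le1/2$, it follows that $|Mw|\ge(|\theta|-1/2)|w|$.

Put $P(w)=\lambda(A(w)-A(0))$ and $Q(w)=\nabla h(w)-\nabla h(0)$. There are $L>2$ and $r>0$ such that the disc $C=\{|w|\le r\}$ lies in $T$ and
$$|P(w)|\ge L|w|,\qquad |Q(w)|\le|w|\qquad(w\in C).$$
Take $b=Aw_0$, $u=w_0$ and any $x_0\in C$ other than $w_0$. A solution $w$ satisfies $-r|P(w)|\ge P(w)\cdot w\ge0$, so the origin is the only solution.

Put $\delta=\min_{|w|=r}|Q(w)|\in(0,r]$ and $\rho=L(L-1)-1>1$. Either $|y_n|=r$, or
$$Q(y_n)=Q(x_n)-(\lambda_n/\lambda)P(x_n).$$
Therefore $|y_n|\ge\min\{(L-1)|x_n|,r\}$. Likewise, either $|z_n|=r$ or $|Q(z_n)|\ge L|y_n|-|x_n|$. Therefore $|Q(z_n)|\ge\min\{\rho|x_n|,\delta\}$. Finally, either $|x_{n+1}|=r$ or $Q(x_{n+1})=(1-\alpha_n)Q(z_n)$. In all cases,
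$$|x_{n+1}|\ge(1-\alpha_n)\min\{\rho|x_n|,\delta\}.$$
So $x_n$ never equals the origin, and $|x_{n+1}|\ge\min\{|x_n|,\delta/2\}$ for large $n$. This contradicts reliability. □

We can now prove the first main result.

**Theorem 3.1.** *Let $A:D\to E^*$ be continuous and monotone. Suppose that Algorithm 3.1 is reliable for $A$ for one choice of sequences satisfying Condition B. Then $f_A$ satisfies A2w with $c=90/\lambda$:*
$$\langle Ax-Ay,z-y\rangle\le\frac{90}{\lambda}\big(\Delta(x,y)+\Delta(y,z)\big),\qquad x,y,z\in D.$$

*Proof.* We may assume $x\ne y$. Suppose first that $z-y=r(x-y)$. For $r\le1$, Lemma 3.1 bounds the left side by $\Delta(x,y)/\lambda$. For $r>1$, monotonicity bounds it by $\langle Az-Ay,z-y\rangle\le\Delta(y,z)/\lambda$.

Otherwise, choose coordinates with $y=0$, $x=e_1$ and $z=e_2$. Put $d=\Delta(x,y)+\Delta(y,z)$. On the triangle with these vertices, define
$$B(w)=\frac{\lambda(Aw-Ay)}d,\qquad \psi(w)=\frac{\phi(w,y)}{2d}.$$
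We must show that $B_2(e_1)\le90$. Convexity of $\psi$ and Lemma 3.1 give
$$0\le\psi(s,t)\le s+t,\qquad 0\le B(w)\cdot w\le\nabla\psi(w)\cdot w,\qquad B_1(e_1)\le1. \tag{4}$$

Let $p=(\frac13,\frac16)$, $q=(\frac16,\frac13)$ and $T'=\operatorname{conv}\{0,p,q\}$. At a nonzero point $(s,t)\in T'$, convexity gives
$$-2\le-\psi(0,t)/s\le\partial_1\psi(s,t)\le2\psi(s+\tfrac12,t)\le2.$$
By symmetry, $|\partial_2\psi|\le2$ on $T'$. The flux of $\nabla\psi$ through $\partial T'$ is thus at most $2(\frac12+\frac13+\frac12)=\frac83$.

By (3) and Lemma 2.1, $|\operatorname{curl}B|\le\frac52\operatorname{div}\nabla\psi$ as measures. We mollify, apply Green's formula on small interior translates of $T'$, and pass to the limit using the continuity of $B$ and $\nabla\psi$. This gives $|\oint_{\partial T'}B|\le20/3$.

By (4), $\int_{[0,p]}B\ge0$ and $\int_{[0,q]}B\le\psi(q)\le\frac12$. Monotonicity now yields
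$$B(p)\cdot(q-p)\le\int_{[p,q]}B\le\frac{20}3+\frac12=\frac{43}6.$$
On the other hand, $(B(e_1)-B(p))\cdot(e_1-p)\ge0$ implies
$$B_1(p)\le B(p)\cdot p+\tfrac23-\tfrac16B_2(e_1).$$
Since $q-p=p-e_1/2$ and $B(p)\cdot p\ge 0$, we obtain $B(p)\cdot(q-p)\ge\frac1{12}B_2(e_1)-\frac13$. Hence $B_2(e_1)\le90$. □

Lemma 2.3 and the sufficiency statement above give the following consequence.

**Corollary 3.1.** *Let $E$ be a closed subspace of $L^p$, $1<p<\infty$, and let $A$ be continuous and monotone. Algorithm 3.1 is reliable for $A$ for some sequences satisfying Condition B if and only if $f_A$ satisfies (1). Reliability gives (1) with $c_1=c_2=45(1+K_p)/\lambda$.*

## 4. Equilibrium problems for singular norms

In the following four lemmas, $f$ satisfies A1, A2w, A3w and A4. If $x+sv\in D$ for all small $s\ge0$, put
$$F(x,v)=\lim_{s\downarrow0}f(x,x+sv)/s.$$
This limit is finite by A4. If both $v$ and $-v$ are such directions, let $m(x,v)$ be the point of the interval $[-F(x,-v),F(x,v)]$ nearest to zero. Then $m(x,\cdot)$ is odd and homogeneous, and
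$$m\ge\min\{F,0\},\qquad m<0\iff F<0,\qquad m=F\ \text{ whenever } F<0. \tag{5}$$
We shall obtain the objective by integrating $m$.

**Lemma 4.1.** *Let $x,y\in D$, $v=y-x$ and $x_s=x+sv$.*

(i) *If $x_s\in D$ for some $s>1$, then*
$$F(x,v)\le f(x,y)\le F(y,v)+3c\,\Delta(x,y), \tag{6}$$
$$f(x,y)\le\int_0^1F(x_s,v)\,ds+c\,\Delta(x,y). \tag{7}$$

(ii) *The function $s\mapsto m(x_s,v)+3c\langle Jx_s,v\rangle$ is nondecreasing and bounded on $(0,1)$.*

*Proof.* (i) Let $N=2^k$ be large. Put $w_i=x_{i/N}$, $a_i=f(w_i,w_{i+1})$ and $\Delta_i=\Delta(w_i,w_{i+1})$. The values of $\Delta$ on $2^j$ equal parts of $[x,y]$ add up to $2^{-j}\Delta(x,y)$. Repeated bisection and A2w therefore give
$$f(x,y)\le\sum_{i=0}^{N-1}a_i+c\,\Delta(x,y). \tag{8}$$
By convexity and A2w,
$$2a_i\le f(w_i,w_{i+2})\le a_i+a_{i+1}+c(\Delta_i+\Delta_{i+1}).$$
Hence $a_i\le a_N+\frac{2c}N\langle Jw_{N+1}-Jx,v\rangle$ for $i<N$. Inserting this in (8) and letting $N\to\infty$ gives the second inequality of (6). The first follows from convexity.

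By (6), the function $F(x_s,v)+3c\langle Jx_s,v\rangle$ is nondecreasing on $[0,1]$, so $F(x_s,v)$ is Riemann integrable. Applying (6) to each $a_i$ in (8) and letting $N\to\infty$ gives (7).

(ii) Apply (6) to subsegments in both directions. Both $F(x_s,v)$ and $-F(x_s,-v)$ become nondecreasing after adding the nondecreasing function $3c\langle Jx_s,v\rangle$. The same then holds for $m(x_s,v)$, which is the median of these two numbers and zero. Moreover, (5) and (6) give
$$m(x_s,v)\ge\min\{F(x,v),0\}-3c\,\Delta(x,y).$$
Exchanging $x$ and $y$ gives an upper bound. □

Now fix a nondegenerate triangle $T\subset D$, with interior $U$ in its plane.

**Lemma 4.2.** *There are a set $U_0$ of full measure in $U$ and a field $V:U\to\mathbb R^2$ such that $V+3c\nabla h$ is monotone and $m(x,v)=V(x)\cdot v$ for all $x\in U_0$ and $v\in\mathbb R^2$.*

*Proof.* For $x\in U$, the function $F(x,\cdot)$ is the support function of a compact convex set $K_x\subset\mathbb R^2$. Let $U_0$ consist of the points for which $K_x$ lies on a line through the origin. At these points, $m(x,v)=V(x)\cdot v$, where $V(x)$ is the point of $K_x$ nearest to the origin.

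If $x\in U\setminus U_0$, then $K_x$ contains two independent vectors. Hence $F(x,v)>0$ and $F(x,-v)>0$ for all $v$ in some open disc $W$ with rational centre and radius. Let $Z_W$ be the set of points with this property for a given $W$.

No two points $x,y\in Z_W$ have $y-x$ in the open cone generated by $W$. Otherwise $f(x,y)$ and $f(y,x)$ would both be positive, contrary to A1. As the cone is open, the same holds for the closure of $Z_W$. This closure meets each line in the direction of the centre of $W$ at most once, so it is null. Thus $U_0$ has full measure.

By Lemma 4.1(ii), $V+3c\nabla h$ is monotone on $U_0$. We extend it to $U$ by Lemma 2.1. □

**Lemma 4.3.** *If the norm is singular, then $\operatorname{curl}V=0$ a.e. in $U$.*

*Proof.* The derivative of $V$ vanishes a.e. on $\{V=0\}$. By Lemmas 2.1 and 2.2, it suffices to consider a point, taken as the origin, at which $V(0)\ne0$, the field $V$ has a derivative $M$, and $\nabla h$ has a derivative $H$ with $\det H=0$.

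Choose $\tau\ne0$ with $V(0)\cdot\tau=0$, and choose $e$ with $V(0)\cdot e<0$. If $H\tau\ne0$, we can and do take $e\in\ker H$. For $L\in\mathbb R$, put
$$p=e/2+L\tau,\qquad q=e/2-L\tau.$$
Near the origin, $V\cdot p$, $V\cdot q$ and $V\cdot e$ are negative. By (5), they equal $F(\cdot,p)$, $F(\cdot,q)$ and $F(\cdot,e)$ at nearby points of $U_0$.

Fix an integer $N\ge1$. For small $t>0$, define
$$x_i=w_t+t\tfrac iNp,\qquad z_i=w_t+t\big(e-\tfrac iNq\big),\qquad 0\le i\le N.$$
Then $x_N=z_N$, and every chord $[x_i,z_i]$ is parallel to $e$. By Fubini's theorem we can choose $w_t\in U_0$ with $|w_t|\le t^2$ such that almost all points of $[x_0,x_N]$ and $[z_N,z_0]$ lie in $U_0$.

Apply A2w to $(x_i,x_{i+1},z_i)$ and then to $(x_{i+1},z_{i+1},z_i)$. Estimate $f(x_i,x_{i+1})$ and $f(z_{i+1},z_i)$ by (7), and sum over $i$. We get
$$tV(x_0)\cdot e\le f(x_0,z_0)\le\int_{[x_0,x_N]}V+\int_{[z_N,z_0]}V+c\sum_{i=0}^{N-1}\epsilon_i,$$
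where
$$\epsilon_i=2\Delta(x_i,x_{i+1})+2\Delta(z_{i+1},z_i)+\Delta(x_{i+1},z_{i+1})+\Delta(x_{i+1},z_i).$$

The terms of order $t$ cancel, because $p+q=e$. The coefficient of $t^2$ in the two integrals is
$$\tfrac12M[p]+Mp\cdot q+\tfrac12M[q]=\tfrac12M[e]+\tfrac L2(M\tau\cdot e-Me\cdot\tau).$$
Also, $\Delta(w,w')=H[w-w']+o(t^2)$ for $w,w'=O(t)$. Dividing by $t^2$ and letting $t\to0$ gives
$$0\le\tfrac12M[e]+\tfrac L2(M\tau\cdot e-Me\cdot\tau)+c\,r_N,$$
where, with $s_i=1-(i+1)/N$,
$$r_N=\sum_{i=0}^{N-1}\big(2H[p/N]+2H[q/N]+H[s_ie]+H[s_ie+q/N]\big).$$

If $H\tau=0$, then $r_1=\frac54H[e]$ does not depend on $L$. If $He=0$, then $r_N=5L^2H[\tau]/N\to0$ as $N\to\infty$. In either case, $L(M\tau\cdot e-Me\cdot\tau)$ is bounded below as $L$ ranges over $\mathbb R$. Thus $M\tau\cdot e=Me\cdot\tau$, and $M$ is symmetric. □

It remains to pass from almost every point to every segment, including the sides of $T$. By Lemma 4.1(ii), we may define
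$$I(x,y)=\int_0^1m\big(x+s(y-x),y-x\big)\,ds,\qquad x,y\in D.$$

**Lemma 4.4.** *If the norm is singular, there is $g:T\to\mathbb R$ with $I(x,y)=g(y)-g(x)$ for all $x,y\in T$.*

*Proof.* By Lemmas 2.1 and 4.3, $V+3c\nabla h=\nabla G$ a.e., with $G$ convex on $U$. Put $g=G-3ch$, and let $U_1\subset U_0$ be the set of full measure on which $\nabla g=V$.

Each $x\in T$ can be joined to a point of $U$ by a segment lying a.e. in $U_1$. By Lemma 4.1(ii), $G$ is bounded along this segment. The lower semicontinuous closure of $G$ is therefore finite on $T$. A finite lower semicontinuous convex function on a simplex is continuous [13, Theorem 10.2]. So $G$ and $g$ extend continuously to $T$.

Fix a segment in $T$ with direction $v$. Call an inner point $x$ of it *regular* if $g$ has a derivative $g'(x)$ along $v$ at $x$. Almost every point is regular, and $g$ is absolutely continuous on the segment. It thus suffices to prove that $g'(x)=m(x,v)$ at regular points.

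Let $x$ be regular, and let $w\to x$ within $U_1$. Eventually $2w-x\in T$, and
$$G(w)-G(x)\le\nabla G(w)\cdot(w-x)\le G(2w-x)-G(w).$$
Also, $G(x+sv)\ge G(w)+\nabla G(w)\cdot(x+sv-w)$ for small $s$ of both signs. Consequently,
$$V(w)\cdot(w-x)\to0,\qquad V(w)\cdot v\to g'(x). \tag{9}$$

Let $y=x+sv$, $s>0$, be another regular point. By (5) and (6), for $w\in U_1$,
$$\min\{f(x,w),0\}\le V(w)\cdot(w-x)+3c\,\Delta(x,w).$$
Let $w\to y$, and use A4 and (9) at $y$. This gives $\min\{f(x,y),0\}\le s\,g'(y)+3c\,\Delta(x,y)$. Divide by $s$ and let $s\downarrow0$. Since $G$ is convex, $g'(y)\to g'(x)$. Hence
$$\min\{F(x,v),0\}\le g'(x). \tag{10}$$

Suppose $F(x,v)<0$, and take $y=x+sv$ with $s>0$ so small that $f(x,y)<0$. By A3w, $f(w,y)<0$ for $w\in U_1$ near $x$. So (5) gives
$$V(w)\cdot(y-w)=F(w,y-w)\le f(w,y).$$
Letting $w\to x$ yields $s\,g'(x)\le f(x,x+sv)$. Together with (10), this shows that $g'(x)=F(x,v)=m(x,v)$.

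The case $F(x,-v)<0$ is symmetric. In the remaining case $m(x,v)=0$, and (10) applied to $v$ and $-v$ gives $g'(x)=0$. □

We now prove the second main result and its converse.

**Theorem 4.1.** *Suppose that the norm of $E$ is singular. Every bifunction satisfying A1, A2w, A3w and A4 on a convex set $D\subset E$ has an objective $g$, and $g$ can be chosen so that $g+\frac{3c}2\|\cdot\|^2$ is convex. In particular, every bifunction satisfying Condition A has an objective.*

*Proof.* We have $I(x,z)=I(x,y)+I(y,z)$. For collinear points this follows from the definition, and for other points from Lemma 4.4. Fix $x_0\in D$ and put $g=I(x_0,\cdot)$. Then $g(y)-g(x)=I(x,y)$, and $g+3ch$ is convex by Lemma 4.1(ii).

Let $C\subset D$ be convex and $x,y\in C$. Put $v=y-x$ and $x_s=x+sv$. If $x\in\mathrm{EP}(f,C)$, then A1 gives $f(x_s,x)\le0$ for $0<s<1$. Thus $F(x_s,-v)\le0$ and $m(x_s,v)\ge0$. Hence $g(y)\ge g(x)$.

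Conversely, suppose $f(x,y)<0$. By A3w, $f(x_s,y)<0$ for small $s>0$. Thus $m(x_s,v)<0$ for these $s$, and $g(x_s)<g(x)$. So $x$ does not minimize $g$ on $C$. □

**Theorem 4.2.** *Suppose that the norm of $E$ is not singular. There are a compact convex set $D$ of dimension two and a continuous monotone operator on $D$ whose bifunction satisfies Condition A and has no objective.*

*Proof.* There are independent vectors $a,a'$, a number $\varepsilon>0$ and a bounded set $Z$ of positive measure such that $N(t)=\|a+ta'\|$ satisfies $N''\ge\varepsilon$ on $Z$. Choose $t_0$ with $Z\subset(-t_0,t_0)$, and put
$$D=\{r(a+ta'):1\le r\le2,\ |t|\le t_0\},\qquad k\big(r(a+ta')\big)=|Z\cap(-\infty,t]|.$$

For $x=r(a+sa')$ and $y=r'(a+ta')$ in $D$,
$$\phi(y,x)\ge2\|x\|r'\big(N(t)-N(s)-N'(s)(t-s)\big)\ge\varepsilon\|x\|\,(k(x)-k(y))^2.$$
The last step bounds the bracket from below by the integral of $\varepsilon|t-\tau|$ over the points $\tau\in Z$ between $s$ and $t$. Furthermore,
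$$2\langle Jy,z-y\rangle=\|z\|^2-\|y\|^2-\phi(z,y),\qquad (\|z\|-\|y\|)^2\le\phi(z,y).$$
Since $D$ is compact and avoids zero, there is $K>0$ such that
$$|k(x)-k(y)|\,|\langle Jy,z-y\rangle|\le\tfrac K2\big(\phi(y,x)+\phi(z,y)\big),\qquad x,y,z\in D. \tag{11}$$

Define $Ax=(K+k(x))Jx$. Then
$$\langle Ax-Ay,z-y\rangle=(K+k(x))\langle Jx-Jy,z-y\rangle+(k(x)-k(y))\langle Jy,z-y\rangle.$$
Relations (2) and (11) give (1). Taking $z=x$ shows that $A$ is monotone. Hence $f_{A-b}$ satisfies Condition A for every $b\in E^*$.

At almost every point of $D$ with parameter $t\in Z$, the vector $\nabla k$ is nonzero and annihilates the radial direction, whereas $\nabla h$ does not annihilate it. So there is an interior point $w_0$ at which $A$ has a derivative $M=\Sigma+\theta R$, with $\Sigma\ge0$ symmetric and $\theta\ne0$.

Let $S=\Sigma+\eta I$ with $\eta>0$. On the ellipse $S[w]=1$, the tangent vector $RSw$ satisfies
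$$Mw\cdot RSw=\theta+\eta\,\Sigma w\cdot Rw,\qquad|\eta\,\Sigma w\cdot Rw|\le\sqrt{\eta\|\Sigma\|}.$$
For small $\eta$, the product has a constant nonzero sign. Inscribe a fine polygon in the ellipse, orient it suitably, and shrink it about $w_0$. With $b=Aw_0$, we obtain a closed polygon $p_0,\dots,p_n=p_0$ in $D$ such that
$$\langle Aw-b,p_{i+1}-p_i\rangle<0\quad\text{for all } w\in[p_i,p_{i+1}].$$
Thus $\mathrm{EP}(f_{A-b},[p_i,p_{i+1}])=\{p_{i+1}\}$. An objective for $f_{A-b}$ would decrease strictly around the polygon, which is impossible. □

For $f=f_A$ we have $m(x,v)=\langle Ax,v\rangle$. Theorems 3.1 and 4.1 therefore give an obstruction that makes no reference to condition (1).

**Corollary 4.1.** *Let the norm be singular, and let $A:D\to E^*$ be continuous and monotone. If Algorithm 3.1 is reliable for $A$ for some sequences satisfying Condition B, then there is a convex function $g$ on $D$ with*
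$$g(y)-g(x)=\int_0^1\langle A(x+s(y-x)),y-x\rangle\,ds,\qquad x,y\in D.$$

## 5. Examples

**Example 1 (an almost Hilbertian singular norm).** Let $|\cdot|$ denote the usual norm of $\ell^2$. The moduli of convexity and smoothness are
$$\delta_E(t)=\inf\{1-\tfrac12\|x+y\|:\|x\|=\|y\|=1,\ \|x-y\|=t\},$$
$$\rho_E(t)=\sup\{\tfrac12(\|x+v\|+\|x-v\|)-1:\|x\|=1,\ \|v\|=t\}.$$

**Theorem 5.1.** *Let $0<\varepsilon\le\frac12$, and let $\omega:(0,2]\to(0,1]$ satisfy $\omega(t)\to0$ as $t\to0$. There is a singular, uniformly convex and uniformly smooth norm on $\ell^2$ such that*
$$(1-\varepsilon)|x|^2\le\|x\|^2\le(1+\varepsilon)|x|^2$$
*and, for $0<t\le2$,*
$$\delta_E(t)\ge\frac{t^2\omega(t)}{60},\qquad\rho_E(t)\le\frac{60\,t^2}{\omega(t)}.$$

*Proof.* Enlarging $\omega$, we may assume $\omega(t)\ge\sqrt{t/2}$. The two estimates then imply uniform convexity and uniform smoothness. Choose $2=t_0>t_1>\cdots\to0$ with $\omega\le2^{-k}$ on $(0,t_k]$, and put
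$$\eta_k=\min\{\varepsilon,\ 2^{-k}t_{k+1}^2/100\}.$$

*Construction.* Start with $\sigma_0(t)=t$ on $[1,2]$. Given the increasing piecewise linear function $\sigma_k$, refine its partition until the length of each interval and the increase of $\sigma_k$ on it are at most $\eta_k$. On each interval, keep the endpoint values and multiply the slope by $\frac12$ on the left half and by $\frac32$ on the right half. This defines $\sigma_{k+1}$.

The slopes of $\sigma_k$ lie in $[2^{-k},2^k]$. The functions converge to a continuous increasing function $\sigma$, which agrees with $\sigma_k$ at the nodes of its partition and satisfies $|\sigma-\sigma_k|\le\eta_k$. The Cauchy–Schwarz inequality on each interval gives
$$\int_1^2\sqrt{\sigma'}\le\int_1^2\sqrt{\sigma_k'}=\Big(\tfrac12\sqrt{\tfrac12}+\tfrac12\sqrt{\tfrac32}\Big)^k\to0.$$
So $\sigma'=0$ a.e.

Extend $\sigma$ to an odd function on $\mathbb R$ with $\sigma(2t)=2\sigma(t)$, and extend each $\sigma_k$ in the same way. Put
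$$\Phi(x)=2\sum_i\int_0^{x_i}\sigma(s)\,ds,$$
and define $\Phi_k$ from $\sigma_k$ likewise. Then $|\Phi(x)-\Phi_k(x)|\le\eta_k|x|^2$. Let $\|\cdot\|$ be the norm with unit ball $\{\Phi\le1\}$. The case $k=0$ gives the comparison of the norms. Comparing $\Phi$ with $\Phi_k$ gives, for $\|w\|,\|v\|\le1$,
$$2^{-k}|v|^2-6\eta_k\le\frac{\Phi(w+v)+\Phi(w-v)}2-\Phi(w)\le2^k|v|^2+6\eta_k. \tag{12}$$

*Convexity.* Let $t_{k+1}<t\le t_k$, and let $x,y$ be unit vectors with $\|x-y\|=t$. Put $w=(x+y)/2$ and $v=(x-y)/2$. Then $|v|^2\ge t^2/6$, so (12) gives $1-\Phi(w)\ge2^{-k}t^2/10$. Since $|\sigma(s)|\le\frac32|s|$, the function $\Phi$ is 6-Lipschitz on the unit ball. Thus $1-\Phi(w)\le6(1-\|w\|)$, which proves the bound on $\delta_E$.

*Smoothness.* For $t\ge\frac14$ the bound follows from $\rho_E(t)\le t$. Let $\|x\|=1$ and $\|v\|=t<\frac14$, with $t_{k+1}<t\le t_k$. The functional $\ell=\Phi'(x)/\langle\Phi'(x),x\rangle$ has norm one, and $\ell(x)=1$. Write
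$$x+v=(1+\ell(v))(x+v'),\qquad\text{where }\ell(v')=0,\quad\|v'\|\le3t.$$
By convexity, $\Phi(x-v')\ge1$. So (12) gives $\Phi(x+v')\le1+37\cdot2^kt^2$. Since $\|z\|\le\max\{1,\Phi(z)\}$ for every $z$, we obtain
$$\|x+v\|\le1+\ell(v)+47\cdot2^kt^2.$$
Averaging over $\pm v$ proves the bound on $\rho_E$.

*Singularity.* Only independent $x,y$ need to be considered. Put $N(t)=\|x+ty\|$ and $\gamma(t)=(x+ty)/N(t)$, and define
$$P(t)=\sum_ix_i\,\sigma(\gamma_i(t)),\qquad Q(t)=\sum_iy_i\,\sigma(\gamma_i(t)).$$
The formula for the supporting functional $\ell$ at $\gamma(t)$ gives
$$N'/N=Q/(P+tQ). \tag{13}$$

Suppose $(x_i,y_i)\ne(0,0)$. The $C^1$ function $\gamma_i$ has zero derivative at $t$ only if $(x_i,y_i)$ is proportional to $(\ell(x),\ell(y))$. By strict convexity this happens for at most one $t$. Off that point, $\gamma_i$ is a diffeomorphism on each of at most two intervals. Hence $\sigma\circ\gamma_i$ has zero derivative a.e. Its total variation is at most $K(|x_i|+|y_i|)$, with $K$ independent of $i$, because $(1+|t|)/N(t)$ is bounded.

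Since $\sum_i(|x_i|+|y_i|)^2<\infty$, the series for $P$ and $Q$ converge in variation. Therefore $P'=Q'=0$ a.e. Differentiating (13) gives $(N'/N)'=-(N'/N)^2$ a.e., that is, $N''=0$ a.e. □

**Remark 5.1.** The factor $\omega$ cannot be replaced by a positive constant in either estimate. If $E$ is 2-uniformly convex, then $\Delta(x,y)\ge\tau\|x-y\|^2$ for some $\tau>0$ [17], which is incompatible with Lemma 2.2. If $E$ is 2-uniformly smooth, then $J$ is Lipschitz [17]. In that case $N''=0$ a.e. would make $N$ affine, which is impossible for independent $x,y$.

**Example 2 (the spaces $L^p$, $p>2$).** These norms are not singular. Here the obstruction comes from combining A2w with A3.

**Theorem 5.2.** *Let $2<p<\infty$, and let $D\subset L^p[0,1]$ be convex with nonempty interior. If $A:D\to E^*$ is any operator for which $f_A$ satisfies A2w and A3, then $A$ is constant.*

*Proof.* Let $U$ be an open ball of radius $r$ such that the concentric ball of radius $2r$ lies in $D$ and has positive distance from zero. Below, $K$ denotes constants that may change from line to line. The second derivative of $h$ at $x\ne0$ in the direction $v$ is at most $(p-1)\|x\|^{2-p}\int|x|^{p-2}v^2$. Hence, on the larger ball,
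$$\Delta(x,y)\le K\int(|x|+|y|)^{p-2}|x-y|^2. \tag{14}$$
Let $\Omega\subset[0,1]$ have measure $\mu>0$.

*Step 1. If $x,y\in U$ vanish on $\Omega$, then $\langle Ax-Ay,1_\Omega\rangle=0$.* Divide $[x,y]$ into $N$ equal parts with endpoints $x_i$. Apply A2w to $(x_i,x_{i+1},x_{i+1}\pm t1_\Omega)$. For small $t>0$, (14) gives
$$t\,|\langle Ax_i-Ax_{i+1},1_\Omega\rangle|\le K(N^{-2}+t^p).$$
Take $t=N^{-2/p}$ and sum over $i$. The resulting bound $KN^{2/p-1}$ tends to zero.

*Step 2. If $x_n\rightharpoonup x$ with $x_n,x\in U$, then*
$$\limsup_n|\langle Ax_n-Ax,1_\Omega\rangle|\le\frac{2c}r\,\mu^{1/p}\limsup_n\Delta(x_n,x). \tag{15}$$
Put $v=\pm r\mu^{-1/p}1_\Omega$. Condition A3 with $y=x+v$ gives
$$\limsup_n\langle Ax_n-Ax,v\rangle\le\limsup_n\langle Ax_n-Ax,x_n-x\rangle.$$
By A2w, the last pairing is at most $2c\,\Delta(x_n,x)$. This proves (15).

*Step 3. Fix $x\in U$ and $M>0$. If $|x|\le M$ on $\Omega$, then, as $\mu\to0$,*
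$$\langle Ax-A(x1_{\Omega^c}),1_\Omega\rangle=o(\mu). \tag{16}$$
For small $\mu$, every function that equals $x$ off $\Omega$ and is bounded by $2M+1$ on $\Omega$ lies in $U$. Choose sets $\Omega_n\subset\Omega$ with $1_{\Omega_n}\to\frac121_\Omega$ weak* in $L^\infty$. Put $x^s=x-sx1_\Omega$. For $s=j/N$ with $0\le j<N$, define
$$x_n=x1_{\Omega^c}+2(1-s)x1_{\Omega_n},\qquad y_n=x_n-\tfrac2Nx1_{\Omega\setminus\Omega_n}.$$
Then $x_n\rightharpoonup x^s$ and $y_n\rightharpoonup x^{s+1/N}$.

The functions $x_n$ and $y_n$ differ only where $x_n$ vanishes. Thus (14) gives, for $0<t\le1$,
$$\Delta(x_n,y_n)\le K\mu N^{-p},\qquad\Delta(y_n,y_n\pm t1_\Omega)\le K\mu t^2,$$
with $K$ independent of $\Omega$, $N$, $j$ and $n$. Condition A2w with $t=N^{-p/2}$ yields
$$|\langle Ax_n-Ay_n,1_\Omega\rangle|\le K\mu N^{-p/2}.$$
Moreover, $\Delta(x_n,x^s)$ and $\Delta(y_n,x^{s+1/N})$ are at most $K\mu$. Using (15) and summing over $j$, we get
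$$|\langle Ax-Ax^1,1_\Omega\rangle|\le K\mu\big(N^{1-p/2}+N\mu^{1/p}\big).$$
Divide by $\mu$, let $\mu\to0$, and then let $N\to\infty$. This proves (16).

*Step 4.* Suppose $x,y\in U$ and $Ax\ne Ay$. After possibly exchanging $x$ and $y$, there is a set of positive measure on which both are bounded and $Ax-Ay\ge\varepsilon>0$. For small subsets $\Omega$ of this set, Steps 1 and 3 give $\varepsilon\mu\le o(\mu)$, a contradiction. So $A$ is locally constant on the connected set $\operatorname{int}D\setminus\{0\}$. Call its value $b$.

Finally, let $x\in D$ and $w\in\operatorname{int}D\setminus\{x\}$, and put $x_t=x+t(w-x)$. For small $t>0$ we have $Ax_t=b$. Applying A2w to $(x,x_t,x_{2t})$ and $(x_t,x,x_t)$ gives $t|\langle Ax-b,w-x\rangle|=o(t)$. Since $w$ ranges over an open set, $Ax=b$. □

The restriction $p>2$ is sharp. For $1<p\le2$, the space $L^p$ is 2-uniformly convex, and $f_A$ satisfies Condition A for every bounded skew linear operator $A$.

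## 6. Conclusions

For continuous monotone operators, the symmetrized φ-Lipschitz-type condition is necessary for reliability of the Halpern extragradient method. For pseudomonotone bifunctions, Condition A admits a problem without an objective exactly when the norm is not singular, and singular norms occur arbitrarily close to the Hilbert norm. On convex sets with interior in $L^p[0,1]$, $p>2$, Condition A admits no nonconstant operator.

Theorems 3.1 and 5.2 concern variational inequalities, and we do not claim them for general bifunctions. All the results refer to the Lyapunov functional of the given norm. They do not exclude methods that change the distance or let the stepsizes tend to zero. The constant $90$ has not been optimized.
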